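\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\def\eps{\varepsilon}
\def\g{\gamma}
\def\E{{\mathbb E}}
\def\A{{\cal A}}
\def\O{{\cal O}}
\def\R{{\cal R}}
\def\M{{\cal M}}
\def\Dn{{\cal D}_n}
\def\Sn{{\cal S}_n}
\def\po{{\pi^\circ}}
\def\argmax{\mathop{\arg\max}}
\def\paradot#1{\vspace{1.3ex plus 0.6ex minus 0.6ex}\noindent{\bf\boldmath{#1.}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Finite Automata Can Be Controlled with\\ Quasi-Polynomially Many Errors
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic agent is placed, without resets, in an unknown
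deterministic environment with at most $n$ hidden states. We show
that for a fixed discount factor and accuracy $\eps$, the best possible
bound on the number of time steps at which it is not $\eps$-optimal
is $n^{\Theta(\log n)}$. The optimistic agent needs exponentially
many. The upper bound survives arbitrary noise in the observations
and rewards, but not randomness in the transitions.
\end{abstract}

\section{Introduction}

How many errors must an agent make before it can stop exploring for
good? Sunehag and Hutter \cite{SH12} gave an answer for every finite
class $\M$ of deterministic environments. Their optimistic agent
follows the most promising hypothesis until that hypothesis is
refuted. It is eventually optimal, and with discount factor $\g$ it
falls more than $\eps$ short of the optimal value at no more than
$\frac{|\M|}{1-\g}\ln\frac{1}{\eps(1-\g)}$ time steps. For arbitrary
classes the factor $|\M|$ is unavoidable \cite{LHS13}. Natural classes,
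however, are enormous while their members are small, and one would
like the bound to reflect the size of the members.

The basic example is the class $\Dn$ of all deterministic environments
with at most $n$ hidden states. For fixed alphabets it has
$2^{\Theta(n\log n)}$ members. Identifying the environment takes
exponential time, since it may contain a combination lock
\cite{Moo56}. An agent that discounts does not have to open long
locks, but it does have to be sure that it will never stand a few
steps from the end of one. Any experiment that it makes to check this
changes the state, and it has no known way back.

We determine the cost of this problem. With $A$ actions and fixed $\g$
and $\eps<\frac12$, the optimal error bound for $\Dn$ is
$$
  (nA)^{\Theta(\log n)}.
$$
Our agent stops exploring within that many time steps and never makes
another error (Theorem \ref{thm:det}). It needs no resets and no
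assumption on connectivity or on how well states can be told apart.
The matching lower bound (Theorem \ref{thm:lower}) holds even when the
true environment has a single state. The optimistic agent makes
exponentially many errors however it breaks ties
(Theorem \ref{thm:opt}).

We also locate the limits of the result among stochastic
environments. The bound stays quasi-polynomial when observations and
rewards are noisy (Theorem \ref{thm:noisy}). It becomes at least
exponential when random observations may influence the state, and no
finite bound exists for Partially Observable Markov Decision Processes
(POMDPs) with two states (Theorem \ref{thm:limits}).

The upper and lower bounds both come from one combinatorial question.
How long must a word be if, in every automaton with $s$ states, it
ends in a state all of whose outgoing transitions it has already used?
We call such words \emph{settling} and show that their minimal length
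is quasi-polynomial.

\paradot{Related work}
Bounds nearly linear in $|\M|$ hold for stochastic classes, with a
covering number in place of $|\M|$ for compact ones \cite{LHS13}. When
environments are assembled from laws that each predict part of the
percept, the number of laws can replace $|\M|$ \cite{SH15}. Learning
in POMDPs without resets is treated in \cite{EKM05}, with exponential
bounds. To our knowledge no subexponential error bound was known for
an agent that stops exploring in $\Dn$. No deterministic agent is
asymptotically optimal in all computable environments \cite{LH11}. An
agent that keeps randomizing can be, when its value is averaged over
its future coin flips \cite{CCH19}. Such an agent may take bad actions
forever, and our lower bounds do not concern that criterion.

Polynomial algorithms for learning automata without resets rely on a
teacher or on the actions being permutations \cite{RS93}, on a small
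cover time \cite{RR97}, on random labels \cite{FKR97}, or on a given
distinguishing sequence \cite{DAB95}. Polynomial reinforcement
learning bounds for related models use episodes together with
separation or reachability parameters \cite{JKKL20,RD21}.

Words with a prescribed effect in all small automata are a classical
subject. Universal traversal sequences for undirected graphs have
polynomial length \cite{AKL79}. Words that shrink the state set of
every automaton as far as possible exist but are exponentially long
\cite{SS91}. Identities of transformation semigroups are studied in
\cite{BKSS17}, and much shorter ones have recently been found
\cite{Sep26}. We do not use these results and make no claim about how
the constructions compare.

We borrow four ideas. Choosing a word at random and taking a union
bound over automata is from \cite{AKL79}. Indexing experiments by the
output of a homing word is from \cite{RS93}. Hiding a reward where the
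agent has stopped looking is the argument of \cite{LH11}. Our
estimator for noisy rewards is of the minimum distance type of
\cite{Yat85}.

\paradot{Background}
We use the setting of \cite{SH12}. At time $t$ the agent takes an
action $a_t\in\A=\{0,\dots,A-1\}$ and receives an observation
$o_t\in\O$ and a reward $r_t\in\R\subset[0,1]$. These sets are finite,
and for the lower bounds we assume $\{0,\frac12,1\}\subseteq\R$. An
agent $\pi$ is a function from histories
$h_t=a_1o_1r_1\dots a_to_tr_t$ to actions, so agents are deterministic.
Its value in an environment $\mu$ is
$V^\pi_\mu(h_t)=\E[\sum_{k\geq0}\g^kr_{t+k+1}\,|\,h_t]$, and
$V^*_\mu=\max_\pi V^\pi_\mu$. Time $t$ is an \emph{$\eps$-error} if
$$
  V^\pi_\mu(h_t)\;<\;V^*_\mu(h_t)-\eps .
$$
The comparison is made at the history that the agent has produced.
Throughout, $0<\g<1$, $0<\eps<1$ and $n,A\geq2$.

An \emph{automaton} over a finite alphabet $X$ is a finite set $Q$ with
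a map $q\mapsto qx$ for each letter $x$. We extend this notation to
words, to sets of words and to sets of states. We write $u_{i:j}$ for
$u_i\cdots u_j$, and $F^{\leq k}$ for the set of products of at most
$k$ words from $F$, including the empty word.

An environment in the class $\Sn$ consists of an automaton over $\A$
with at most $n$ states, a start state, and for each state $q$ and
action $a$ a distribution from which the observation and reward are
drawn. The mean reward is denoted by $r(q,a)$. The subclass in which
all these distributions are point masses is $\Dn$. The agent knows $n$
but does not see the state. The state $q_t$ is a function of the past
actions, so $V^*_\mu(h_t)=V^*(q_t)$, where
$V^*(q)=\max_a[r(q,a)+\g V^*(qa)]$. In all theorems the constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paradot{Outline}
Section \ref{sec:det} defines the agent and derives its error bound
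from the existence of short settling words, which are constructed in
Section \ref{sec:words}. Section \ref{sec:lower} contains the lower
bounds, and Section \ref{sec:sto} treats stochastic environments.

\section{Deterministic Environments}\label{sec:det}

The agent does not try to identify the environment. It looks for an
eventually periodic action sequence that it can certify to be nearly
optimal from its current state, and then follows that sequence. Let
$$
  H=\Big\lceil\frac1{1-\g}\ln\frac{2}{\eps(1-\g)^2}\Big\rceil,\qquad
  \eta=\frac{\eps(1-\g)}{12n^2},\qquad \zeta=(1-\g)\eta .
$$
The truncated value and the \emph{gap} of an action are
$$
  G(q,a)=\max_{v\in\A^H,\,v_1=a}\ \sum_{k=1}^H\g^{k-1}r(qv_{1:k-1},v_k),
  \qquad g(q,a)=\max_{a'}G(q,a')-G(q,a).
$$
For a finite or infinite word $u$ let
$g(q,u)=\max_k g(qu_{1:k-1},u_k)$, with value $0$ for the empty word.
The \emph{lassos} of a word $u\in\A^n$ are the infinite words
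$u_{1:i}(u_{i+1:j})^\infty$ with $0\leq i<j\leq n$.

The agent uses a subroutine that we call a \emph{predictor}. It is
given a finite set $X$ of nonempty action words, called \emph{tests}.
It acts for some time, halts in some state $q$, and reports a number
for each step of each test. The call is \emph{accurate} if the number
for step $k$ of test $x$ is within $\zeta$ of $r(qx_{1:k-1},x_k)$, for
all $x$ and $k$. The reports thus concern the state in which the
predictor \emph{halts}.

If $X$ contains $uv$ for all $v\in\A^H$, then inserting the reports in
the definition of $G$ gives an estimate $\hat G(u,a)$ of $G(qu,a)$. If
the same holds for every prefix of $u$, we also get an estimate
$\hat g(u)$ of $g(q,u)$. After an accurate call,
\begin{equation}\label{eq:est}
  |\hat G(u,a)-G(qu,a)|\leq\eta
  \qquad\text{and}\qquad|\hat g(u)-g(q,u)|\leq2\eta .
\end{equation}

\begin{algorithm}[!h]
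\caption{Settling Agent ($\po$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$, $\g$, $\eps$ and a predictor
\STATE $U\leftarrow\{\text{empty word}\}$
\FOR{$k=1,2,3,\dots$}
  \STATE $W\leftarrow$ the set of lassos of the words of length $n$ in $U$
  \STATE $U'\leftarrow$ the set of prefixes of the words in
         $U\cup\{\lambda_{1:n^2}:\lambda\in W\}$
  \STATE Call the predictor with $X=\{uv:u\in U',\ v\in\A^H\}$
  \IF{$\hat g(\lambda_{1:n^2})\leq4k\eta$ for some $\lambda\in W$}
    \STATE Follow $\lambda$ forever
  \ENDIF
  \STATE $u\leftarrow$ a longest word in $U$ with $|u|<n$ and
         $\hat g(u)\leq4k\eta$
  \STATE Add $ua$ to $U$, where $a\in\argmax_{a'}\hat G(u,a')$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule. The empty word always qualifies in
the choice of $u$.

\begin{theorem}[Finite error bound, Deterministic Automata]\label{thm:det}
Let $\po$ be Algorithm \ref{alg} with the predictor of Lemma
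\ref{lem:exact}. There is $T\leq(nA^H)^{O(\log n)}$ such that for every
$\mu\in\Dn$,
$$
  V^\po_\mu(h_t)\;\geq\;V^*_\mu(h_t)-\eps\qquad\forall t\geq T .
$$
In particular, $\po$ makes at most $T$ $\eps$-errors.
\end{theorem}

The bound does not depend on $\O$ or $\R$. For fixed $A$ and $\g$ it is
$(n/\eps)^{O(\log n)}$. We first show that the agent needs few calls
to the predictor.

\begin{lemma}[Prediction suffices]\label{lem:plan}
Let $\mu\in\Sn$ and suppose that every call made in rounds
$1,\dots,n^2+1$ is accurate. Then Algorithm \ref{alg} commits to a lasso
in one of these rounds and makes no $\eps$-error afterwards. Each call
has at most $(n^2+1)^3A^H$ tests, of length at most $n^2+H$.
\end{lemma}

\begin{proof}
We use two facts about a lasso $\lambda=u_{1:i}(u_{i+1:j})^\infty$.
Along $\lambda$, the pair consisting of the current state and the
current position in $u_{1:j}$ evolves deterministically in a set of
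size at most $n^2$. All its values therefore occur in the first $n^2$
steps, so $g(q,\lambda)=g(q,\lambda_{1:n^2})$. Secondly, for every $q$
and $u\in\A^n$ there are $0\leq i<j\leq n$ with $qu_{1:i}=qu_{1:j}$, and
the corresponding lasso has $g(q,\lambda)\leq g(q,u)$.

Suppose that in round $k$ the predictor halts in $q$ and the word $ua$
is added. By \eqref{eq:est}, $g(q,u)\leq(4k+2)\eta$ and
$g(qu,a)\leq2\eta$, so $g(q,ua)\leq(4k+2)\eta$. Consider a later round
$k'\leq n^2+1$ in which the predictor again halts in $q$. In that round
$\hat g(ua)\leq(4k+4)\eta\leq4k'\eta$. If $|ua|<n$, the agent either
commits or adds a word longer than $ua$. If $|ua|=n$, the same
estimate holds for one of the lassos of $ua$, and the agent commits.
Hence each state is the halting state in at most $n$ rounds without a
commitment, and the agent commits by round $n^2+1$.

Let $q$ be the state at that moment and $\lambda$ the chosen lasso.
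Then
$$
  g(q,\lambda)\;\leq\;(4n^2+6)\eta\;\leq\;6n^2\eta\;=\;\eps(1-\g)/2 .
$$
Put $\Delta(p,a)=V^*(p)-r(p,a)-\g V^*(pa)$. Truncation gives
$\Delta(p,a)\leq g(p,a)+\g^H/(1-\g)$, and
$\g^H/(1-\g)\leq\eps(1-\g)/2$. So $\Delta\leq\eps(1-\g)$ at every step
along $\lambda$. At any time $t$ from the commitment onwards,
telescoping yields
$$
  V^*_\mu(h_t)-V^\po_\mu(h_t)
  \;=\;\sum_{i\geq0}\g^i\Delta(q_{t+i},a_{t+i+1})\;\leq\;\eps .
$$
Finally, $|U|\leq n^2+1$, each word has at most $n^2$ lassos, and a word
of length at most $n^2$ has at most $n^2+1$ prefixes. This gives the
bounds on the tests.
\end{proof}

The predictor is built from words of the following kind.

\begin{definition}[Settling word]
A word $w$ over $X$ is \emph{$(s,M)$-settling} if for every automaton
over $X$ with at most $s$ states, every state $q$ and every letter $x$,
there are at least $M$ prefixes $ux$ of $w$ with $qu=qw$. For $M=1$ we
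say \emph{$s$-settling}.
\end{definition}

\begin{theorem}[Short settling words]\label{thm:words}
For all $s\geq2$ and $K,M\geq1$ there is an $(s,M)$-settling word over
$K$ letters of length at most $M(sK)^{O(\log s)}$.
\end{theorem}

This is proved in Section \ref{sec:words}. Applied to pairs of states,
a settling word produces an output that determines the outcome of
every test.

\begin{lemma}[Exact prediction]\label{lem:exact}
There is a predictor whose reports are exact in every $\mu\in\Dn$. On
$K$ tests of length at most $\ell$ it takes $\ell(nK)^{O(\log n)}$ time
steps.
\end{lemma}

\begin{proof}
Regard $X$ as an alphabet and let $w$ be a shortest $n^2$-settling word
over $X$. To execute $w$ is to execute its tests in order. The
resulting reward sequence is called the \emph{signature}.

Suppose that $w$ has the same signature from $q$ and from $q'$, and let
$x\in X$. The tests act on $Q\times Q$ coordinatewise, which gives an
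automaton with at most $n^2$ states. So $w$ has a prefix $ux$ with
$(qu,q'u)=(qw,q'w)$. The rewards of $x$ from $qu$ and from $q'u$ are
the same segment of the common signature. Hence $x$ has the same
rewards from $qw$ as from $q'w$.

The predictor keeps a table indexed by signatures and tests. It
executes $w$ and looks up the signature. If some test has no entry, it
executes that test, records the rewards and starts again. Otherwise it
halts and reports the entries, which are correct by the previous
paragraph. There are at most $n$ signatures, so $w$ is executed at
most $nK+1$ times. Theorem \ref{thm:words} gives the time bound.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:det})}
All calls are accurate by Lemma \ref{lem:exact}. By Lemma
\ref{lem:plan} there are at most $n^2+1$ of them, with
$K\leq(n^2+1)^3A^H$ and $\ell\leq n^2+H$, and no error occurs after the
last one. Since $H\leq A^H$, their total duration is at most
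$(nA^H)^{O(\log n)}$.
\end{proof}

\section{Settling Words}\label{sec:words}

A random word of random length is likely to work for any one
automaton (Remark \ref{rem:rand}), but not likely enough for a union
bound over all of them. We instead replace the letters by longer and
longer words, each a product of the previous ones. Every replacement
halves the number of groups of states from which there is still a way
out, and it does so in all automata at once.

In this section $|X|=K$ and all automata have the state set
$Q=\{1,\dots,s\}$. Smaller automata are padded with unused states.
There are $s^{sK}$ automata. Let
$$
  b=\lceil\ln(4Ks^{sK+2})\rceil,\qquad \theta=\frac1{2s^2},\qquad
  N=\frac b\theta,
$$
$$
  D=sN^2+K,\qquad \kappa=\frac1{12sD^5},\qquad
  \Lambda=\frac{8bs^4}{\kappa^2}.
$$
The integers $b$, $N$, $D$ and $\Lambda$ are at most $(sK)^{O(1)}$. The
same parameters are used at every stage.

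\begin{definition}[Frame]
A \emph{frame} is a word $z$ together with a set $F$ of at most $D$
words such that every $x\in X$ is the first letter of some word
$e_x\in F$, and in every automaton the set $R=Qz$ satisfies
$RF\subseteq R$.

In a given automaton, a \emph{cluster} is a nonempty set $C\subseteq R$
with $C\subseteq qF^{\leq2}$ for all $q\in C$. It is \emph{closed} if
$CF\subseteq C$ and \emph{open} otherwise. The frame has \emph{defect
at most $c$} if in every automaton $R$ can be partitioned into clusters
of which at most $c$ are open.
\end{definition}

Given $F$ and a sequence $f_1,\dots,f_\Lambda\in F$, define in each
automaton
$$
  P(p,p')=\frac{|\{f\in F:pf=p'\}|}{|F|},\qquad
  \phi_q(p)=\frac{|\{0\leq j<\Lambda:qf_{1:j}=p\}|}{\Lambda}.
$$
Thus $P$ is a stochastic matrix, and the row vector $\phi_q$ is the
empirical distribution of the run that starts in $q$.

\begin{lemma}[Balanced sequence]\label{lem:bal}
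For every nonempty finite set $F$ of words there are
$f_1,\dots,f_\Lambda\in F$ and a set $J\subseteq\{0,\dots,\Lambda-1\}$
with $|J|\leq N$ such that for every automaton and all states $q,p$:
\begin{itemize}
\item[(i)] $\|\phi_qP-\phi_q\|_1\leq\kappa/s$;
\item[(ii)] if $\phi_q(p)\geq\theta$, then $qf_{1:j}=p$ for some $j\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw the $f_j$ independently and uniformly from $F$. Fix an automaton
and states $q,p$, and let $p_j=qf_{1:j}$. Then
$$
  \Lambda\,(\phi_qP-\phi_q)(p)
  =\sum_{j=0}^{\Lambda-1}\big(P(p_j,p)-\mathbf 1[p_{j+1}=p]\big)
   +\mathbf 1[p_\Lambda=p]-\mathbf 1[p_0=p].
$$
The terms of the sum are martingale differences bounded by $1$. Put
$\xi=\kappa/s^2$. By Azuma's inequality the sum exceeds $\Lambda\xi/2$
in absolute value with probability at most
$2e^{-\Lambda\xi^2/8}=2e^{-b}$. The last two terms together contribute
at most $1\leq\Lambda\xi/2$. There are $s^{sK+2}$ choices of the
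automaton, $q$ and $p$, and $2s^{sK+2}e^{-b}<1$. Hence some sequence has
$|(\phi_qP-\phi_q)(p)|\leq\xi$ for all of them, which gives (i).

Fix this sequence and let $J$ consist of $N$ independent uniform
positions. For each automaton, $q$ and $p$, statement (ii) fails with
probability at most $(1-\theta)^N\leq e^{-b}$. A union bound completes
the proof.
\end{proof}

Fix such a sequence. Call two states $q,q'$ \emph{linked} if there is
a state $p$ with $\phi_q(p)\geq\theta$ and $\phi_{q'}(p)\geq\theta$. The
next lemma says that runs which are not linked occupy disjoint
neighborhoods. It is essential that the threshold $\theta$ does not
depend on $D$, since this keeps the frames from growing.

\begin{lemma}[Separation]\label{lem:sep}
Let $|F|\leq D$ and let $q_1,\dots,q_m$ be distinct states, no two of
them linked. Then there are states $p_1,\dots,p_m$ such that the sets
$p_iF^{\leq5}$ are pairwise disjoint and $\phi_{q_i}>0$ everywhere on
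$p_iF^{\leq5}$.
\end{lemma}

\begin{proof}
Let $d_i=\phi_{q_i}-\sum_{j\neq i}\phi_{q_j}$ and let $\psi_i=d_i^+$ be
its positive part. Wherever $\psi_i>0$, the vector $\phi_{q_i}$ is
positive and strictly larger than every other $\phi_{q_j}$. So the
$\psi_i$ have disjoint supports, and it suffices to find $p_i$ with
$\psi_i>0$ on $p_iF^{\leq5}$.

Choose $p_i$ with $\phi_{q_i}(p_i)\geq1/s\geq\theta$. Then
$\phi_{q_j}(p_i)<\theta$ for $j\neq i$, and since $m\leq s$,
$$
  \psi_i(p_i)\;\geq\;\frac1s-s\theta\;=\;\frac1{2s}.
$$
By Lemma \ref{lem:bal}(i), $\|d_iP-d_i\|_1\leq\kappa$. Since $P$ is
nonnegative, we have coordinatewise
$$
  \psi_iP\;\geq\;(d_iP)^+\;\geq\;\psi_i-|d_iP-d_i| .
$$
The negative part of $\psi_iP-\psi_i$ therefore has mass at most
$\kappa$. The coordinates of $\psi_iP-\psi_i$ sum to zero, so its
positive part also has mass at most $\kappa$. Consequently, for every
state $p$ and every $f\in F$,
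$$
  \psi_i(pf)\;\geq\;(\psi_iP)(pf)-\kappa\;\geq\;\psi_i(p)/D-\kappa .
$$
Applying this at most five times gives
$\psi_i\geq\frac1{2sD^5}-5\kappa=\kappa>0$ on $p_iF^{\leq5}$.
\end{proof}

\begin{lemma}[Halving]\label{lem:half}
Suppose that a frame $(z,F)$ has defect at most $c$, and that $z$ and
all words in $F$ have length at most $\ell$. Then there is a frame of
defect at most $c/2$ whose words have length at most
$(2s+1)\Lambda\ell$.
\end{lemma}

\begin{proof}
Take $f_1,\dots,f_\Lambda$ and $J$ from Lemma \ref{lem:bal}. Let
$y=f_{1:\Lambda}$, $z'=zy^s$ and
$$
  F'=\{f_{1:i}\,f_{j+1:\Lambda}\,y^k:\ i,j\in J,\ s\leq k<2s\}
  \ \cup\ \{e_xy^s:x\in X\}.
$$
The lengths are as claimed, $|F'|\leq sN^2+K=D$, and every letter
begins a word of $F'$.

Fix an automaton. The word $y$ maps $R=Qz$ into itself, so
$R'=Qz'=Ry^s$ is the set of periodic points of $y$ in $R$. Their periods
are at most $s$. Every word in $F'$ is a product of words from $F$
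followed by $y^s$, so $R'F'\subseteq R'$. Thus $(z',F')$ is a frame. Its
main property is that
\begin{equation}\label{eq:link}
  \text{if } q,q'\in R' \text{ are linked, then } q'\in qF'.
\end{equation}
Indeed, Lemma \ref{lem:bal}(ii) gives $i,j\in J$ with
$qf_{1:i}=q'f_{1:j}$. Hence $qf_{1:i}f_{j+1:\Lambda}y^k=q'y^{k+1}$, and we
can choose $s\leq k<2s$ so that the period of $q'$ divides $k+1$.

Now fix a partition of $R$ into clusters for $(z,F)$, at most $c$ of
them open. We call these the old clusters, and we partition $R'$ into
clusters for $(z',F')$.

Let $C$ be a closed old cluster. Any two distinct states of $C$ are
linked. Otherwise Lemma \ref{lem:sep} would give states $p_1,p_2$ on
their runs, hence in $C$, for which $p_1F^{\leq5}$ and $p_2F^{\leq5}$
are disjoint, although both sets contain $C$. By \eqref{eq:link},
$C\cap R'$ is a new cluster if it is nonempty. It is closed because
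$F'$ preserves both $C$ and $R'$.

Let $B$ be the set of states of $R'$ that lie in open old clusters. For
$q\in B$, the vector $\phi_q$ vanishes on all closed old clusters,
because $q$ is periodic under $y$ and a run that entered a closed
cluster could not return to $q$. Choose a maximal set of states
$q_1,\dots,q_m\in B$, no two of them linked, and assign each other state
of $B$ to some $q_i$ to which it is linked. Being linked is symmetric,
so by \eqref{eq:link} any two states in the same group are joined
through $q_i$ by at most two words of $F'$. This partitions $B$ into $m$
new clusters.

It remains to show $m\leq c/2$. Take $p_1,\dots,p_m$ from Lemma
\ref{lem:sep}. The set $p_iF^{\leq5}$ lies in $R$ and meets no closed old
cluster, since $\phi_{q_i}$ is positive on it. So the old cluster $C$ of
$p_i$ is open, and some word of $F$ takes a state of $C$ into another old
cluster $C'$. Then $C\cup C'\subseteq p_iF^{\leq5}$, as it takes at most
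two words to move within $C$, one to cross, and two to move within
$C'$. In particular $C'$ is open as well. Each of the $m$ disjoint sets
$p_iF^{\leq5}$ thus contains two open old clusters, and $2m\leq c$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:words})}
The empty word and $F=X$ form a frame of defect at most $s$, since
single states are clusters. Applying Lemma \ref{lem:half}
$\lfloor\log_2s\rfloor+1$ times gives a frame $(z,F)$ with words of length
$(sK)^{O(\log s)}$ such that in every automaton $Qz$ has a partition
into closed clusters. Fix one such partition for each automaton.

Let $v$ be a product of $3bD^3$ independent uniform words from $F$,
grouped into triples. Fix an automaton, states $q,p$ in one of its
clusters $C$, and a letter $x$. The run of $v$ from $q$ is in $C$ at the
start of each triple. Conditionally on the past, with probability at
least $D^{-3}$ the triple begins with at most two words that lead to
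$p$, followed by $e_x$. The probability that the run never reads $x$ in
state $p$ is therefore at most $e^{-b}$. Since $Ks^{sK+2}e^{-b}<1$, some
$v$ succeeds for all choices of the automaton, $q$, $p$ and $x$.

Let $w=zv^M$. For any automaton and state $q$, the states
$qz,qzv,\dots,qzv^M$ lie in one closed cluster. Taking $p=qw$, we see
that each of the $M$ copies of $v$ reads every letter in the state
$qw$. So $w$ is $(s,M)$-settling, and its length is at most
$M(sK)^{O(\log s)}$.
\end{proof}

\begin{remark}[Computation]
The words depend only on $s$, $K$ and $M$, and can be found by
exhaustive search. They can also be sampled in quasi-polynomial time,
since increasing $b$ by $O(\log(s/\delta))$ makes all random choices
above succeed together with probability $1-\delta$. Given the words,
the computation that the agent of Theorem \ref{thm:det} performs before
committing is polynomial in its time bound.
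\end{remark}

\section{Lower Bounds}\label{sec:lower}

Settling words are also necessary: the exploratory actions of any
successful agent spell one out. In this section the observation is
constant. Let $\mu_0$ be the environment with one state in which action
$0$ pays $\frac12$ and every other action pays $0$.

\begin{theorem}[Lower bound, Deterministic Automata]\label{thm:lower}
Let $\eps<\frac12$, $n\geq16$ and $l=\lfloor\log_4n\rfloor$. An agent that
makes finitely many $\eps$-errors in every environment of $\Dn$ makes at
least
$$
  (A-1)^l\,2^{l(l-1)/2}\;=\;(nA)^{\Omega(\log n)}
$$
$\eps$-errors in $\mu_0$.
\end{theorem}

Let $L(s,K)$ be the minimal length of an $s$-settling word over $K$
letters. Such a word contains every letter. The next lemma shows that
one more bit of memory multiplies the required length by $K/2$, at the
price of half the alphabet.

\begin{lemma}[Doubling]\label{lem:double}
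$L(2s,K)\geq\frac K2\,L(s,\lceil K/2\rceil)$ for all $s,K\geq1$. Hence
$L(2^l,K)\geq K^l\,2^{-l(l+1)/2}$.
\end{lemma}

\begin{proof}
Let $w$ be $2s$-settling over $K$ letters and let $Y$ consist of its
$\lceil K/2\rceil$ least frequent letters. Each of them occurs at most
$2|w|/K$ times. Erase all letters outside $Y$, and let $y$ be the last
letter of the resulting word. From that word keep only the letters
that directly follow an occurrence of $y$, and call the result $w'$.
Then $|w'|\leq2|w|/K$. We claim that $w'$ is $s$-settling over $Y$.

Given an automaton $Q$ over $Y$ with at most $s$ states, define one on
$Q\times\{0,1\}$. Letters outside $Y$ act as the identity, and $x\in Y$
acts by
$$
  (p,0)x=(p,\mathbf 1[x=y]),\qquad (p,1)x=(px,\mathbf 1[x=y]).
$$
Started in $(q,0)$, this automaton passes exactly the letters of $w'$ to
its first component, and $w$ leaves it in $(qw',1)$. Since $w$ is
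$2s$-settling, each $x\in Y$ is read at some time in the state
$(qw',1)$. That occurrence of $x$ belongs to $w'$, and the original
automaton reads it in the state $qw'$. This proves the claim and the
first inequality. Iterating it gives
$L(2^l,K)\geq\prod_{j=1}^l(K/2^j)$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:lower})}
In $\mu_0$ every nonzero action causes an $\eps$-error. The agent's
action sequence there is thus of the form
$$
  0^{i_1}c_1\,0^{i_2}c_2\cdots0^{i_E}c_E\,0^\infty,
  \qquad c_1,\dots,c_E\neq0,
$$
where $E$ is at most the number of errors. Let $m=2^l$ and
$X=\mathbb Z_m\times(\A\setminus\{0\})$, and consider the word
$w=(i_1\bmod m,c_1)\cdots(i_E\bmod m,c_E)$ over $X$.

Suppose that $w$ is not $m$-settling. Then there are an automaton $Q$
with at most $m$ states, a state $q$ and a letter $(i^*,c^*)$ that the
run of $w$ from $q$ never reads in the state $q^*=qw$. Define an
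environment $\nu$ on $Q\times\mathbb Z_m$ with start state $(q,0)$.
Action $0$ takes $(p,i)$ to $(p,i+1)$ and pays $\frac12$. An action
$c\neq0$ takes $(p,i)$ to $(px,0)$, where $x=(i,c)$, and pays $0$. The
one exception is that $c^*$ in $(q^*,i^*)$ pays $1$ and leaves the state
unchanged. Since $m^2\leq n$, we have $\nu\in\Dn$.

The action sequence above never uses the exception, so the agent has
the same history in $\nu$ as in $\mu_0$. During its final run of zeros it
visits $(q^*,i^*)$ infinitely often. Its value there is
$\frac1{2(1-\g)}$, while the optimal value is $\frac1{1-\g}$. These are
infinitely many $\eps$-errors, contrary to the assumption. Hence
$E\geq L(2^l,2^l(A-1))$, and Lemma \ref{lem:double} gives the bound.
\end{proof}

Theorems \ref{thm:det} and \ref{thm:lower} together give the bound
$(nA)^{\Theta(\log n)}$ for fixed $\g$ and $\eps<\frac12$. Our agent
takes $\eps$ as an input, which the optimistic agent does not. The next
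result shows that this input cannot be dispensed with. It applies to
the optimistic agent for $\Dn$, under any tie-breaking rule, because
that agent is exactly optimal from some time onwards in every member
of a finite deterministic class \cite[Theorem 1]{SH12}.

\begin{theorem}[Optimism is exponentially slower]\label{thm:opt}
Let $\eps<\frac12$. If $V^*_\mu(h_t)-V^\pi_\mu(h_t)\to0$ for every
$\mu\in\Dn$, then $\pi$ makes at least $A^{\lfloor(n-1)/2\rfloor}$
$\eps$-errors in some $\mu\in\Dn$.
\end{theorem}

\begin{proof}
Let $k=\lfloor(n-1)/2\rfloor$ and divide time into periods of length
$k+1$. In $\mu$ every action pays $\frac12$, except that a nonzero action
in the last step of a period pays $0$. For $u\in\A^k$, let $\nu_u$ differ
from $\mu$ only in that the last step pays $1$ when the actions of the
period are $u1$. These environments need at most $2k+1\leq n$ states.

If in $\mu$ the agent never plays $u1$ as a period, then it has the same
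history in $\nu_u$. It then falls short of the optimal value in $\nu_u$
by at least $\g^k/2$ at the start of every period, contrary to the
assumption. So in $\mu$ it plays all $A^k$ words $u1$, and each of them
causes an $\eps$-error.
\end{proof}

\begin{remark}[Random seeds]\label{rem:rand}
Suppose that the agent is drawn at random before the interaction
starts, and that its error bound may fail with probability $\delta$ in
each environment. The proof of Theorem \ref{thm:lower} involves at most
$(3n)^{nA}$ environments. If $\delta<(3n)^{-nA}$, one draw succeeds in all
of them, so the lower bound applies. Hence no error bound is polynomial
in $n$ and $\log(1/\delta)$.

A bound polynomial in $n$, $A^H$ and $1/\delta$ is possible. Feed
independent uniform letters to a fixed automaton with $s$ states and
$K$ letters. For each state and letter, the expected number of visits
to the state until the letter is read there is at most $K$. If we stop
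after a uniformly chosen number of letters below $Z$, the final state
therefore has an unread letter with probability at most $sK^2/Z$. Lemma
\ref{lem:exact} uses only the pair automaton of the true environment,
from at most $n^2$ start states. We can thus use a fresh random word
with $Z=\lceil n^4(n^2+1)K^2/\delta\rceil$ in each call.
\end{remark}

\section{Stochastic Environments}\label{sec:sto}

In $\Sn$ the rewards are noisy, and distinct states may differ by
arbitrarily little, so signatures no longer determine the outcomes of
tests. Algorithm \ref{alg} and Lemma \ref{lem:plan} already allow for
estimation error. Only the predictor has to be replaced.

\begin{theorem}[Finite error bound, Noisy Automata]\label{thm:noisy}
Let $0<\delta<1$, and let $\po$ be Algorithm \ref{alg} with the predictor
of Lemma \ref{lem:noisy} for $\delta'=\delta/(n^2+1)$. There is
$$
  T\;\leq\;\frac{\ln(e/\delta)}{\eps^2(1-\g)^4}\,(nA^H)^{O(\log n)}
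$$
such that for every $\mu\in\Sn$, with probability at least $1-\delta$,
$$
  V^\po_\mu(h_t)\;\geq\;V^*_\mu(h_t)-\eps\qquad\forall t\geq T .
$$
\end{theorem}

The agent is still deterministic and $\Dn\subseteq\Sn$. So the
dependence on $n$ is optimal, up to the constant in the exponent, by
Theorem \ref{thm:lower}.

\begin{lemma}[Noisy prediction]\label{lem:noisy}
For $0<\delta'<1$ there is a predictor that in every $\mu\in\Sn$, after
any history, is accurate with probability at least $1-\delta'$. On $K$
tests of length at most $\ell$ it takes at most
$\ell A\zeta^{-2}\ln(e/\delta')\,(nK)^{O(\log n)}$ time steps.
\end{lemma}

\begin{proof}
Let $S=An^{2nA+4}$ and $M=\lceil2\zeta^{-2}\ln(2S/\delta')\rceil$. The
predictor executes a shortest $(n^2,M)$-settling word $w$ over $X$ once.
Theorem \ref{thm:words} gives the time bound.

A \emph{skeleton} is an automaton over $\A$ on $\{1,\dots,n\}$ with a
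start state. A \emph{model} is a skeleton together with a mean reward
for each state and action. It predicts a mean reward for each time step
of the execution of $w$. For two skeletons, states $p,p'$ and an action
$a$, consider the set of time steps at which the first skeleton is in
$p$, the second is in $p'$ and the action is $a$. Call this set a
\emph{cell}, and call it \emph{large} if it has at least $M$ elements.
There are at most $S$ cells, and they are determined before the
execution begins.

A model \emph{fits} if on every large cell the average of its
predictions is within $\zeta/2$ of the average observed reward. The
predictor selects a fitting model by a fixed rule, or an arbitrary
model if none fits. It reports the mean rewards of the tests in that
model, starting from the model's state after $w$.

The true environment, started in its state at the time of the call, is
a model. The actions are fixed in advance, so the rewards are
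independent. By Hoeffding's inequality the true model fits with
probability at least $1-2Se^{-M\zeta^2/2}\geq1-\delta'$. Suppose that it
does, and consider the cells formed by the true skeleton and the
selected one. On each of these cells both models make constant
predictions. If the cell is large, the two constants differ by at most
$\zeta$.

The product of the two skeletons is an automaton over $X$ with $n^2$
states. Every test has therefore been executed at least $M$ times from
the pair of states in which $w$ ends. So each step of each test from
that pair corresponds to a large cell, and the call is accurate.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:noisy})}
By Lemma \ref{lem:noisy} and a union bound, all calls in the first
$n^2+1$ rounds are accurate with probability at least $1-\delta$. Now
apply Lemma \ref{lem:plan} and add up the durations of the calls, using
$\zeta=\eps(1-\g)^2/(12n^2)$.
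\end{proof}

The state in $\Sn$ is driven by the actions alone. This assumption is
needed, whether the randomness in the transitions is observed or hidden.

\begin{theorem}[Random transitions]\label{thm:limits}
Let $\eps<\frac12$.
\begin{itemize}
\item[(i)] Consider the environments with at most $n$ states and
$\O=\{0,1\}$ in which the next state is a function of the state, the
action and the observation. If an agent makes at most $E$ $\eps$-errors
with probability at least $\frac34$ in each of them, then $E\geq2^{n-2}$.
\item[(ii)] For every agent and every $\delta>0$ there is a POMDP with
two states in which the agent makes infinitely many $\eps$-errors with
probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\mu$ be $\mu_0$ with independent fair bits as observations. For
$u\in\{0,1\}^{n-1}$, let $\nu_u$ differ from $\mu$ only in that action $1$
pays $1$ when the last $n-1$ observations spell $u$. It suffices to
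remember the longest prefix of $u$ that is a suffix of the
observations, so $\nu_u$ has $n$ states. Use the same observations in
all these environments.

Let $B_u$ be the event that in $\mu$ the agent never plays $1$ directly
after $u$. On $B_u$ it has the same history in $\nu_u$. Almost surely
$u$ occurs infinitely often, and each occurrence is then an
$\eps$-error in $\nu_u$. So $B_u$ has probability at most $\frac14$.
Hence, with probability at least $\frac12$, the agent in $\mu$ plays $1$
at most $E$ times and does so at least once directly after $u$. Any one
run has this property for at most $E$ words $u$. Summing over $u$ gives
$E\geq2^{n-1}/2$.

(ii) The environment $\nu_p$ starts in a locked state, where it pays as
$\mu_0$ does. After each step it becomes unlocked with probability $p$,
and then stays unlocked. In the unlocked state action $1$ pays $1$ and
the other rewards are unchanged. The observation is constant.

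If the agent makes infinitely many $\eps$-errors for $p=0$, we are done.
Otherwise it plays only action $0$ in $\mu_0$ after some time $T$. For
$p>0$ it has this same infinite history in $\nu_p$ with probability at
least $(1-p)^T$. Along that history the conditional probability of being
unlocked tends to $1$. The optimal value then tends to $\frac1{1-\g}$,
while the agent's value stays at $\frac1{2(1-\g)}$. Choose $p>0$ with
$(1-p)^T\geq1-\delta$.
\end{proof}

POMDPs with a given number of states are named in
\cite[Section 4]{SH12} as an example of a compact class. Part (ii) shows
that the guarantee stated there for compact classes cannot hold for
this example, with any agent.

\section{Conclusions}

For a fixed discount factor and accuracy, reaching lasting
near-optimality in an unknown automaton with $n$ states costs
$n^{\Theta(\log n)}$ errors, with or without noise in the percepts. This
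is far less than the cost of identifying the automaton or of being
optimistic about it. The agent achieves it by confining itself to long
sequences of actions under which the reachable part of any automaton is
easy to explore.

Two questions remain open. Combination locks force an exponential
dependence on the horizon, but we do not know whether our factor
$A^{O(H\log n)}$ can be lowered to $A^{O(H+\log n)}$. We also do not know
how to construct short settling words efficiently without randomness.

\end{document}
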